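# On-Line Q-Learning Can Fail to Converge on Every Uniform Grid at Every Boltzmann Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract:** On-line Q-Learning on a grid is studied with Boltzmann exploration and learning rates equal to the reciprocal visit counts. A control problem with compact state and decision continua and polynomial data is constructed for which the Q-values almost surely have no limit. This holds for every discount factor in (0,1), every finite temperature, every uniform state grid and every set of three or more equally spaced decisions. The problem restarts at random times whose spacings have finite moments of all orders below 3/2, and any fixed exploration rule with positive probabilities gives convergence. The order 3/2 is sharp. If that moment is bounded over all policies and every cell is reachable, the algorithm converges above a temperature that depends on the grid. A variant of the example shows that this temperature can tend to infinity as the grid is refined.

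**Keywords:** Q-Learning, discretization, perceptual aliasing, Boltzmann exploration, stochastic approximation, counterexample.

## 1. INTRODUCTION

The source paper proves, under compactness and Lipschitz assumptions, that discretized off-line Q-Learning approaches the solution of the continuous problem. It ends by asking whether the on-line algorithm converges. On line, each cell stands for many real states, and their distribution within the cell depends on the decisions taken.

The answer is positive when exploration is fixed and the state process is ergodic (Singh et al., 1994; Kara et al., 2023). Less is known when exploration depends on the current Q-values. In finite models, continuous exploration rules admit equilibria (Perkins and Pendrith, 2002). The related Sarsa algorithm converges if the rule has a small Lipschitz constant and the chains are uniformly ergodic (Melo et al., 2008; Zou et al., 2019). The closest negative result is a finite problem on which Q-Learning with aggregated values cycles almost surely at sufficiently low temperature (*Coarse Learning in Markov Decision Problems*, 2026, Theorem 6).

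These results suggest that a fine grid, a high temperature, or both should restore convergence. The present paper shows that they need not, under the source paper's assumptions, even when every fixed exploration rule works. It also finds the exact order of recurrence moment at which high temperature becomes sufficient.

Three older ideas are used: cyclic payoffs that make learning rotate (Shapley, 1964), escape from an unstable equilibrium by a fluctuation followed by drift (Pemantle, 1990), and likelihood-ratio differentiation over regeneration cycles (Glynn, 1990).

## 2. MARKOV DECISION PROBLEMS AND ON-LINE Q-LEARNING

The state evolves by $x_{k+1}=f(x_k,u_k,w_k)$, with $x_k\in S$ and $u_k\in U$. Every decision is allowed at every state. The reward $g_k=g(x_k,u_k,w_k)$ satisfies $|g_k|\le R$, and $0<\gamma<1$. In this setting the source paper's assumptions are:

**B.1:** $S$ and $U$ are compact.

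**B.2:** $f$ and $g$ are Lipschitz in $(x,u)$, uniformly in $w$.

**B.3:** The density of $w$ with respect to a fixed measure is Lipschitz in $(x,u)$ in the $L^1$ norm.

Partition $S$ into finitely many Borel cells $S_i$, let $i(x)$ be the index of the cell containing $x$, and choose a set $H\subset U$ of $m$ decisions. For a table $Q$, put $V_Q(x)=\max_{a\in H}Q(i(x),a)$. At temperature $\tau\in(0,\infty)$, the decision $u_k$ is drawn from $\pi_{Q_k}(\cdot\,|\,i(x_k))$, where

$$\pi_Q(a|i)=\frac{e^{Q(i,a)/\tau}}{\sum_{a'\in H}e^{Q(i,a')/\tau}}.\tag{1}$$

Starting from $Q_0=0$, only the entry $(i,a)=(i(x_k),u_k)$ is changed at stage $k$:

$$Q_{k+1}(i,a)=Q_k(i,a)+\frac{g_k+\gamma V_{Q_k}(x_{k+1})-Q_k(i,a)}{N_k(i,a)}.\tag{2}$$

Here $N_k(i,a)$ counts the visits to $(i,a)$, including the present one. Each visited entry is therefore the arithmetic mean of its past targets $g_k+\gamma V_{Q_k}(x_{k+1})$. In the maximum norm, $\|Q_k\|\le B:=R/(1-\gamma)$. All probabilities in (1) are then at least $\pi_*:=e^{-2B/\tau}/m$.

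Recurrence will be measured by restarts. Suppose that the transition law satisfies $P(\cdot|x,u)\ge\rho(x,u)\lambda(\cdot)$ for a probability measure $\lambda$. A transition can then be realized so that, with probability $\rho(x,u)$, the next state is drawn afresh from $\lambda$. Throughout, $x_0$ has law $\lambda$. The restarts divide time into *cycles*, and $T$ denotes the number of stages in a cycle.

**R.1($q$):** $ET^q\le M<\infty$ for all policies with decisions in $H$, including randomized and history-dependent ones.

**R.2:** Under uniformly random decisions, every cell has an expected number of visits per cycle of at least $\nu_*>0$.

**Theorem 1:** Assume R.2 and R.1($q$) for some $q\in(1,2]$. If (1) is replaced by fixed positive probabilities $\pi(a|i)$, then $Q_k$ converges almost surely.

This is a form of the results of Singh et al. (1994) and Kara et al. (2023) and is not claimed as new. The proof of Theorem 2 covers it.

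## 3. THE EXAMPLE AND ITS DISCRETIZATION

Fix $p\in[3/2,2)$. The main case is $p=3/2$. For $x=(s,r,x_3,x_4)\in[0,1]^4$, define

$$y=(2x_3-r)+\mathrm i(2x_4-r),\qquad \eta=sr/2 .$$

The state set is the convex body $S=\{x\in[0,1]^4:|y|\le r\}$. The decision set $U$ is the unit circle in $\mathbb C$. The reward is

$$g(x,u)=\operatorname{Re}(\omega y\bar u),\qquad \omega=e^{\mathrm i\pi/3}.\tag{3}$$

With probability $1-\eta^2$, the coordinates $s,r$ stay fixed and $y$ moves to $y+\frac s2(r^2-|y|^2)u$. In terms of $z=y/r$, this move is

$$z\mapsto z+\eta(1-|z|^2)u .\tag{4}$$

It preserves the unit disc because $\eta\le1/2$.

With probability $\eta^2$, the system restarts from the following law $\lambda$. The variables $s,r,z$ are independent, $s$ has density $2p\,s^{2p-1}$, $r$ has density $5r^4$, and $z$ is uniform on the unit disc. For $p=3/2$, the density of $\lambda$ on $S$ is a multiple of $s^2r^2$, so all the data are polynomials.

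To check B.1–B.3, let $w$ consist of the restart indicator and a sample from $\lambda$. For each $w$, the map $f$ is constant or polynomial. Relative to the product of a fair coin and $\lambda$, the density of $w$ is $2\eta^2$ or $2(1-\eta^2)$. Thus the source paper's off-line theorem applies to this problem.

A discretization is called *admissible* if $H$ is the set of $m$-th roots of unity with $m\ge3$, all cells have positive volume, and one cell is

$$C=\{x\in S:\ s<h,\ r<h\}\tag{5}$$

for some $h\in(0,1)$. Every uniform grid on $[0,1]^4$ with cubes of side $h=1/2,1/3,\dots$ gives such a partition. Indeed, $0\le x_3,x_4\le r$ on $S$, so $S\cap[0,h)^4=C$. Pieces of zero volume are joined to adjacent cells other than $C$.

Given the first state of a cycle, $T$ is geometric with mean $\eta^{-2}$, whatever the policy. Under $\lambda$, and also under $\lambda(\cdot|C)$, one has $Er^{-2p}<\infty$ and hence $P(\eta<\epsilon)\le K\epsilon^{2p}$. It follows that

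$$P(T>t)\le Kt^{-p}.\tag{6}$$

Here and below, $K$ and $c$ are positive constants that may change from line to line and may depend on $p,h,m,\gamma,\tau$.

Consequently R.1($q$) holds for all $q<p$. Condition R.2 holds because $\lambda(S_i)>0$. In particular, Theorem 1 applies. Under (1), every entry is updated infinitely often, so the learning rates satisfy Watkins' summability conditions.

## 4. CONVERGENCE ANALYSIS

The following facts are used (Hall and Heyde, 1980, Chapter 2). Let $\xi_j$ be martingale differences with respect to $(\mathcal F_j)$.

- *Burkholder's inequality:* $E|\sum\xi_j|^3$ is at most an absolute constant times $E(\sum|\xi_j|^2)^{3/2}$.
- *Chow's theorem:* for $1<q\le2$, the series $\sum\xi_j$ converges almost surely on $\{\sum E(|\xi_j|^q|\mathcal F_{j-1})<\infty\}$.
- *The conditional Borel–Cantelli lemma:* events $A_j\in\mathcal F_j$ occur infinitely often almost surely on $\{\sum P(A_j|\mathcal F_{j-1})=\infty\}$.

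Suppose that the conditional $q$-th moments of $\xi_j$ are bounded and that $e_j$ is bounded and predictable. Apply Chow's theorem to $e_j\xi_j/(1+\sum_{l\le j}|e_l|)$, and then Kronecker's lemma. This gives

$$\sum_{j\le n}e_j\xi_j=o\Big(\sum_{j\le n}|e_j|\Big)+O(1)\quad\text{almost surely.}\tag{7}$$

The first result concerns the general problem of Section 2.

**Theorem 2:** Assume R.1(3/2) and R.2. There is an absolute constant $K_0$ such that, if

$$\tau\ge\frac{8K_0MR}{(1-\gamma)^2\nu_*},\tag{8}$$

then $Q_k$ converges almost surely to a deterministic table.

**Proof:** For $\|Q\|\le B$, let $\nu_Q(\varphi)$ be the expectation of $\sum_{t<T}\varphi(x_t)$ over one cycle under the fixed policy $\pi_Q$. It is first shown that

$$|\nu_Q(\varphi)-\nu_{Q'}(\varphi)|\le K_0M\|\varphi\|\,\|Q-Q'\|/\tau.\tag{9}$$

Truncate the cycle after $\ell$ stages and interpolate linearly from $Q$ to $Q'$. At an intermediate table with policy $\pi$, the derivative of the log-likelihood of the path is $\sum_{t<T\wedge\ell}\sigma_t$, where

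$$\tau\sigma_t=(Q'-Q)(i(x_t),u_t)-\sum_a\pi(a|i(x_t))\,(Q'-Q)(i(x_t),a).$$

The variables $\sigma_t1_{\{t<T\}}$ are martingale differences bounded by $2\|Q-Q'\|/\tau$. By the inequalities of Hölder and Burkholder, the derivative of the truncated expectation has absolute value at most

$$\|\varphi\|\,(ET^{3/2})^{2/3}\Big(E\Big|\sum_{t<T\wedge\ell}\sigma_t\Big|^3\Big)^{1/3}\le K_0M\|\varphi\|\,\|Q-Q'\|/\tau .$$

Integrating and letting $\ell\to\infty$ proves (9).

Let $\varphi_Q(x,a)$ be the expected target at $(x,a)$ when the table is $Q$, and define

$$F(Q)(i,a)=\nu_Q\big(1_{S_i}\varphi_Q(\cdot,a)\big)\big/\nu_Q(S_i).$$

Comparison with $Q'=0$ in (9) gives $\nu_Q(S_i)\ge\nu_*/2$. Also $\|F(Q)\|\le B$. The function $1_{S_i}[\varphi_{Q'}(\cdot,a)-F(Q')(i,a)]$ is bounded by $2B$ and has zero $\nu_{Q'}$-integral. Applying (9) to it yields

$$\|F(Q)-F(Q')\|\le\Big(\gamma+\frac{4K_0MB}{\nu_*\tau}\Big)\|Q-Q'\|\le\frac{1+\gamma}2\|Q-Q'\|.$$

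Let $Q^\circ$ be the fixed point of $F$. The rest of the proof uses R.1($q$) only for some $q\in(1,2]$.

By R.2 and the lower bound on the decision probabilities, each cycle visits each pair with conditional probability bounded away from zero. By (7), all visit counts grow at least linearly in the number of cycles. The $n$-th cycle has length $o(n)$, by R.1 and the Borel–Cantelli lemma. The table therefore changes by $o(1)$ within it.

Condition on the history up to the restart that opens cycle $n$, before the new state is drawn. Let $Q^{(n)}$ be the table at that moment. For fixed $\ell$, the tables used in the first $\ell$ stages differ from $Q^{(n)}$ by $O(\ell/n)$. The law of these stages is thus within $o(1)$, in total variation, of their law under $\pi_{Q^{(n)}}$. Under either law, the expected number of later stages is at most $M\ell^{1-q}$.

Fix $(i,a)$ and put $W_n=\nu_{Q^{(n)}}(S_i)\pi_{Q^{(n)}}(a|i)$, which is bounded away from zero. The number of visits to $(i,a)$ in cycle $n$ has conditional mean $W_n+o(1)$. The sum of $\varphi_{Q_k}(x_k,a)$ over these visits has conditional mean $W_nF(Q^{(n)})(i,a)+o(1)$.

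Use (7) first to replace the targets by $\varphi_{Q_k}(x_k,a)$, and then to replace the two cycle sums by their conditional means. The result is

$$Q^{(n+1)}(i,a)=\frac{\sum_{j\le n}W_jF(Q^{(j)})(i,a)}{\sum_{j\le n}W_j}+o(1).$$

Hence $d=\limsup_k\|Q_k-Q^\circ\|$ satisfies $d\le\frac{1+\gamma}2d$, and $d=0$.

With fixed exploration, $\nu_Q$ does not depend on $Q$ and $F$ is a $\gamma$-contraction. The same argument then proves Theorem 1. Q.E.D.

From now on, consider the example with an admissible discretization. Since $s$ and $r$ are constant during a cycle, each cycle lies entirely inside or entirely outside $C$. Number the cycles inside $C$ by $n=1,2,\dots$. Their lengths $T_n$ are independent and identically distributed, with mean $\theta<\infty$. Put $L_n=T_1+\dots+T_n$, so that $L_n/n\to\theta$.

Let $\mathcal F_n$ contain the whole history before the $(n+1)$-th of these cycles. It includes the fact that the new state lies in $C$, but not that state itself. The following quantities are $\mathcal F_n$-measurable:

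- $Q^n(a)$, $N^n(a)$ and $\pi^n(a)$, the entries, counts and decision probabilities of $C$ after $n$ such cycles;
- $d_n=\max_aQ^n(a)-\min_aQ^n(a)$;
- $Y_n$, the sum of $y$ over the first $L_n$ visits to $C$.

Call $n$ *regular* if $N^n(a)\ge\pi_*n/2$ for every $a$. By (7), almost surely all large $n$ are regular.

For a distribution $\pi$ on $H$, put $b(\pi)=\sum_a\pi(a)a$. Let $\mu(\pi)$ be the expected sum of $y$ over a cycle in $C$ whose decisions are independent with law $\pi$. Write $\pi^\circ$ for the uniform distribution. Decompose

$$Y_{n+1}-Y_n=\mu(\pi^n)+\delta_n+\xi_{n+1},\tag{10}$$

where $\delta_n$ is $\mathcal F_n$-measurable and $E(\xi_{n+1}|\mathcal F_n)=0$.

**Theorem 3:** For the example with an admissible discretization, the following hold.

(a) The map $\mu$ is continuous and vanishes where $b(\pi)=0$. Elsewhere $\mu(\pi)=\Gamma(\pi)b(\pi)$. Here $\Gamma$ is lower semicontinuous with values in $[0,\infty]$, and

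$$\Gamma(\pi^\circ)\ge\frac{\theta}{16(2p-3)h}.\tag{11}$$

For $p=3/2$, this means that $\Gamma(\pi^\circ)=\infty$.

(b) If $n$ is regular, then $|\delta_n|\le Kn^{1/p-1}$.

(c) For each $A\ge1$, there are constants $c_A>0$ and $n_A$ with the following property. If $n\ge n_A$ is regular and $d_n\le An^{1/p-1}$, then

$$P\big(|Y_{n+1}-Y_n|\ge An^{1/p}\,\big|\,\mathcal F_n\big)\ge c_A/n.$$

**Proof:** (a) Continuity follows from dominated convergence, since the sum over a cycle is bounded by $T$. By symmetry, $E(rTz_0)=0$. Summing (4) therefore gives the stated formulas for $\mu$, with

$$\Gamma(\pi)=E\Big[r\eta\sum_{j\ge0}(T-1-j)^+(1-|z_j|^2)\Big].$$

Given the first state and $T$, the expectation is a nonnegative continuous function of $\pi$. Fatou's lemma gives lower semicontinuity.

Now take $\pi=\pi^\circ$ and condition on $s,r$. The sequence generated by (4) is a martingale independent of $T$, and $E|z_j|^2\le\frac12+j\eta^2$. For $0\le j\le1/(4\eta^2)$,

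$$E(1-|z_j|^2)\ge\frac14,\qquad E(T-1-j)^+=\frac{(1-\eta^2)^{j+1}}{\eta^2}\ge\frac1{2\eta^2}.$$

There are at least $1/(4\eta^2)$ such indices. With expectations under $\lambda(\cdot|C)$, this gives

$$\Gamma(\pi^\circ)\ge\tfrac1{32}E(r\eta^{-3})=\tfrac14\,Es^{-3}\,Er^{-2},\qquad \theta=4\,Es^{-2}\,Er^{-2}.$$

Finally, $Es^{-3}/Es^{-2}=(2p-2)/((2p-3)h)$ and $2p-2\ge1$. This proves (11).

(b) Condition on $\mathcal F_n$ and on the first state and length $T$ of the next cycle in $C$. The restart coins are independent of the decisions, so the decisions are still drawn successively by (1). During the cycle, each entry stays within $KT/n$ of $Q^n(a)$.

Two Boltzmann distributions whose tables differ by at most $\epsilon$ have relative entropy at most $K\epsilon^2$, in either order. By the chain rule, the relative entropy between the actual decision sequence and an independent sequence with law $\pi^n$ is at most $KT^3/n^2$. Pinsker's inequality and (6), split at $T=n^{2/3}$, give

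$$|\delta_n|\le K\,E\big[T\min(1,T^{3/2}/n)\big]\le Kn^{-2(p-1)/3}\le Kn^{1/p-1}.$$

The last step uses $p\ge3/2$.

(c) Put $\ell=\lceil4An^{1/p}/h\rceil$. For large $n$, the event

$$r\ge\frac h2,\qquad |z_0|\ge\frac34,\qquad \frac1{128}\le\ell\eta^2\le\frac1{64},\qquad \ell\le T\le2\ell$$

has probability at least $c\ell^{-p}$, which is of order $1/n$. Condition on a first state and a length in this event.

Under uniform decisions, Doob's inequality shows that $\max_{t<T}|z_t-z_0|\le1/4$ with probability at least $1-32\ell\eta^2\ge1/2$. In that case the sum of $y$ over the cycle has modulus at least $rT/2\ge An^{1/p}$.

Along every decision sequence, the entries of $C$ differ from one another by at most $d_n+KT/n=O(n^{1/p-1})$. The relative entropy of the uniform law with respect to the actual law is therefore $O(n^{3/p-2})$. Since $p\ge3/2$, it is bounded by a constant $K_A$.

By the data-processing inequality, an event with uniform probability at least $1/2$ and actual probability $P$ satisfies $\frac12\log(1/P)\le K_A+\log2$. Thus $P$ is bounded away from zero, and (c) follows. Q.E.D.

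Let $\Omega_0$ be the event that $Q_k$ converges. Fix $\kappa\in(1/2,1/p)$ and define

$$G_n=\max\Big\{1,\ \max_{1\le j\le n}|Y_j|/j^\kappa\Big\}.$$

**Theorem 4:** For the example with an admissible discretization, almost surely on $\Omega_0$ one has $\pi^n\to\pi^\circ$, $Y_n/n\to0$, and

$$d_n=O(n^{\kappa-1}G_n),\qquad b(\pi^n)=\frac{\omega Y_n+o(n^\kappa G_n)}{2\tau L_n}.\tag{12}$$

The implied constants may depend on the sample path.

**Proof:** Index the visits to $C$ by $t$, and let $\pi_t$ be the decision distribution at visit $t$. If $Q$ is the current table, the conditional mean of the continuation term in (2) is

$$v_t=\gamma(1-\eta^2)\max_aQ(C,a)+\gamma\eta^2\int V_Q\,d\lambda .\tag{13}$$

This does not depend on the decision. Azuma's inequality and the Borel–Cantelli lemma give, almost surely,

$$\begin{aligned}N^n(a)&=\sum_{t\le L_n}\pi_t(a)+o(n^\kappa),\\ N^n(a)Q^n(a)&=\sum_{t\le L_n}\pi_t(a)\big[\operatorname{Re}(\omega y_t\bar a)+v_t\big]+o(n^\kappa).\end{aligned}\tag{14}$$

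*Identification of the limit.* On $\Omega_0$, $\pi_t$ tends to a positive distribution $\pi^\infty$. By (7), (10) and Theorem 3, $Y_n/n\to\mu(\pi^\infty)$. Equation (14) then shows that $\bar v=\lim L_n^{-1}\sum_{t\le L_n}v_t$ exists and that

$$\lim_nQ^n(a)=\bar v+\langle a,\zeta\rangle,\qquad \zeta=\omega\mu(\pi^\infty)/\theta,$$

where $\langle a,\zeta\rangle=\operatorname{Re}(\bar a\zeta)$.

Suppose that $\zeta\ne0$. By Theorem 3(a), $b=b(\pi^\infty)$ is nonzero and makes an angle of exactly $60^\circ$ with $\zeta$.

Take any symmetry axis of $H$, with unit normal $e$, and let $a'$ be the mirror image of $a$. Then $\langle b,e\rangle$ is a positive multiple of

$$\sum_{\langle a,e\rangle>0}\langle a,e\rangle\Big(\exp\frac{\langle a,\zeta\rangle}\tau-\exp\frac{\langle a',\zeta\rangle}\tau\Big).$$

Since $\langle a-a',\zeta\rangle=2\langle a,e\rangle\langle\zeta,e\rangle$, this sum has the sign of $\langle\zeta,e\rangle$, including when that sign is zero. Hence $b$ and $\zeta$ lie on the same ray or in the same open wedge between consecutive axes. Their angle is less than $180^\circ/m\le60^\circ$, a contradiction.

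Thus $\zeta=0$. It follows that $Q^n(a)\to\bar v$, $\pi^n\to\pi^\circ$ and $Y_n/n\to0$.

*Expansion near the limit.* Replacing $\pi_t$ by $\pi^{j-1}$ throughout cycle $j$ changes the sums in (14) by $O(\sum_{j\le n}T_j^2/j)$. By (6), the series $\sum_j(T_j^2j^{-3/2})^{7/10}$ has finite expectation. So $\sum_jT_j^2j^{-3/2}<\infty$ almost surely, and the change is $O(n^{1/2})$.

Fix $a$ and write $m\pi^{j-1}(a)=1+e_j$. Then $e_j$ is predictable and $|e_j|\le Kd_{j-1}$. Put

$$D_n=\sum_{j<n}d_j,\qquad X_n=\sum_{t\le L_n}(v_t-\bar v).$$

On $\Omega_0$, the conditional mean of $Y_j-Y_{j-1}$ tends to zero. Therefore (7) gives

$$\sum_{j\le n}|e_j|T_j=O(D_n+1),\qquad \sum_{j\le n}e_j(Y_j-Y_{j-1})=o(D_n+n^\kappa).\tag{15}$$

Let $\eta_j$ be the value of $\eta$ in cycle $j$. By (13) and convergence of the table,

$$X_j-X_{j-1}=c_1T_j+c_2\eta_j^2T_j+o(T_j),$$

where the real numbers $c_1,c_2$ depend on the path but not on $j$. Since $X_n/n\to0$ and $E(\eta_j^2T_j)=1$, necessarily $c_1\theta+c_2=0$. Apply (7) separately to $T_j-\theta$ and to $\eta_j^2T_j-1$, and use (15) for the remainder. This gives

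$$\sum_{j\le n}e_j(X_j-X_{j-1})=o(D_n+n^\kappa).\tag{16}$$

By (14)–(16),

$$mN^n(a)\big(Q^n(a)-\bar v\big)=\langle a,\omega Y_n\rangle+X_n+o(D_n+n^\kappa).$$

Also $mN^n(a)=L_n+O(D_n+n^\kappa)$ and $Q^n(a)-\bar v\to0$. Hence

$$L_n\big(Q^n(a)-\bar v\big)=\langle a,\omega Y_n\rangle+X_n+o(D_n+n^\kappa).\tag{17}$$

Subtracting (17) for two decisions shows that, for large $n$,

$$D_{n+1}-D_n=d_n\le Kn^{\kappa-1}G_n+\frac{\kappa}{4n}D_n .$$

The sequence $G_n$ is nondecreasing, and $(n+1)^\kappa-n^\kappa\ge\frac\kappa2n^{\kappa-1}$. Induction therefore gives $D_n=O(n^\kappa G_n)$, and the first part of (12) follows.

For the second part, expand (1) to obtain

$$b(\pi^n)=\frac1{m\tau}\sum_aa\,Q^n(a)+O(d_n^2).$$

For $m\ge3$, one has $\sum_aa=0$ and $\sum_aa\langle a,\zeta\rangle=m\zeta/2$ for every $\zeta\in\mathbb C$. Insert (17) and use $d_n\to0$. Q.E.D.

**Theorem 5:** Consider the example with $p\in[3/2,2)$, any $\gamma\in(0,1)$ and any admissible discretization. If

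$$(2p-3)\,h\,\tau<\frac1{200},\tag{18}$$

then the tables $Q_k$ generated by (1)–(2) almost surely do not converge. In particular, for $p=3/2$, convergence fails for every admissible discretization and every $\tau\in(0,\infty)$.

**Proof:** It will be shown that convergence forces infinitely many large fluctuations of $Y_n$, and that any one of them can start a linear growth that convergence forbids.

*Large fluctuations.* On $\Omega_0$, the bound $Y_n=O(n^{1/p})$ would imply $d_n=O(n^{1/p-1})$, by (12). Theorem 3(c) and the conditional Borel–Cantelli lemma would then give $|Y_{n+1}-Y_n|\ge An^{1/p}$ infinitely often, for every sufficiently large integer $A$. This contradicts the bound. Hence

$$\limsup_n|Y_n|/n^{1/p}=\infty\quad\text{almost surely on }\Omega_0.\tag{19}$$

*Control of later noise.* For $x\ge1$, split $Y_j-Y_{j-1}$ according to whether $T_j\le x$, and centre both parts. By (6),

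$$E(T^2;T\le x)\le Kx^{2-p},\qquad E(T;T>x)\le Kx^{1-p}.$$

Doob's inequality for the first part and Markov's inequality for the second give

$$P\Big(\max_{n<l\le N}\Big|\sum_{n<j\le l}\xi_j\Big|>x\ \Big|\ \mathcal F_n\Big)\le KNx^{-p}.$$

Take $N=2^{k+1}n$ and $x=A2^kn^{1/p}$, and sum over $k\ge0$. Since $p>1$, a sufficiently large constant $A\ge1$ makes the event

$$E_n=\Big\{\Big|\sum_{n<j\le l}\xi_j\Big|\le An^{1/p-1}l\ \text{ for all }l\ge n\Big\}$$

satisfy

$$P(E_n|\mathcal F_n)\ge\tfrac12\quad\text{for all }n\ge1.\tag{20}$$

Fix such an $A$ that also exceeds the constant in Theorem 3(b).

Call $n$ a *record* if $|Y_n|=n^\kappa G_n$ and $|Y_n|\ge12An^{1/p}$. This is an $\mathcal F_n$-measurable condition. If $|Y_n|\ge12An^{1/p}$, then an index $j\le n$ attaining the maximum in $G_n$ is a record, because $\kappa<1/p$. By (19), $G_n\to\infty$ and there are infinitely many records, almost surely on $\Omega_0$.

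*Growth after a record.* Fix a path in $\Omega_0$ on which Theorem 4 and the preceding almost sure statements hold. By (11) and (18), $\Gamma(\pi^\circ)/(2\tau\theta)>6$. Lower semicontinuity of $\Gamma$ and (12) therefore give an index $n_0$ such that every $l\ge n_0$ is regular and has the following property. If $|Y_l|\ge l^\kappa G_l/2$, then

$$\mu(\pi^l)=\beta_lY_l,\qquad |\beta_l|\ge\frac6l,\qquad \operatorname{Re}\beta_l\ge\frac{|\beta_l|}3 .\tag{21}$$

The last inequality holds because the argument of $\beta_l$ tends to $60^\circ$ along such indices.

Suppose that $n\ge n_0$ is a record and that $E_n$ occurs. For $l\ge n$, put

$$\Xi_l=\sum_{n\le j<l}(\delta_j+\xi_{j+1}),\qquad Z_l=Y_l-\Xi_l .$$

Then $|\Xi_l|\le2An^{1/p-1}l$, $Z_n=Y_n$ and $Z_{l+1}=Z_l+\mu(\pi^l)$.

It is claimed that $|Z_j|/j$ is nondecreasing for $j\ge n$. Assume this for $n\le j\le l$. For these $j$,

$$|Z_j|\ge12An^{1/p-1}j\ge6|\Xi_j|,\qquad\text{so}\qquad \tfrac56|Z_j|\le|Y_j|\le\tfrac76|Z_j|.$$

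The ratio $|Z_j|/j^\kappa$ is also nondecreasing, and it starts at $G_n$. Hence $l^\kappa G_l\le\frac76|Z_l|\le2|Y_l|$, and (21) applies. Consequently

$$|Z_{l+1}|=|(1+\beta_l)Z_l+\beta_l\Xi_l|\ge\Big(1+\frac{|\beta_l|}3-\frac{|\beta_l|}6\Big)|Z_l|\ge\frac{l+1}l|Z_l| .$$

This proves the claim. It gives $\liminf_l|Y_l|/l>0$, contrary to Theorem 4. Therefore, almost surely on $\Omega_0$, the event $E_n$ fails at all sufficiently late records.

*Conclusion.* Let $\sigma_k$ be the first record after $k$. It is a stopping time that is finite almost surely on $\Omega_0$. Let $E_k'$ be the event that $\sigma_k<\infty$ and $E_{\sigma_k}$ occurs. The preceding step shows that $P(\Omega_0\cap E'_k)\to0$.

Given $\epsilon>0$, choose $l$ and $\Omega'\in\mathcal F_l$ with $P(\Omega'\triangle\Omega_0)<\epsilon$. For $k\ge l$, (20) gives

$$P(\Omega_0\cap E'_k)+\epsilon\ \ge\ P(\Omega'\cap E'_k)\ \ge\ \tfrac12P(\Omega',\sigma_k<\infty)\ \ge\ \tfrac12\big(P(\Omega_0)-\epsilon\big).$$

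Letting $k\to\infty$ yields $P(\Omega_0)\le3\epsilon$. Hence $P(\Omega_0)=0$. Q.E.D.

## 5. DISCUSSIONS

Theorem 5 gives a negative answer to the closing question of the source paper for Boltzmann exploration. Under B.1–B.3, neither refining a uniform grid nor raising the temperature guarantees on-line convergence.

The order 3/2 in Theorem 2 cannot be lowered. The example with $p=3/2$ satisfies B.1–B.3, R.2 and R.1($q$) for all $q<3/2$. It converges under uniform exploration and fails at every finite temperature. The exponent has a simple interpretation. A cycle of length $T$ can detect a bias of order $T^{-1/2}$ in the decisions, and it supplies $T$ updates. Its contribution to the feedback gain is thus of order $T^{3/2}$.

The dependence on the grid in Theorem 2 cannot be removed either. For $3/2<p<2$, that theorem gives convergence at high temperature on each admissible grid. Theorem 5 shows that the temperature must be at least $1/(200(2p-3)h)$. Every fixed temperature therefore fails on all sufficiently fine uniform grids.

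The results have several limits. They concern the learning rates in (2), and the counterexample uses the symmetry of the cell (5), so it does not cover arbitrary partitions. The example is not uniformly ergodic: states with $sr=0$ are absorbing, although they are almost surely never reached. Finally, Theorem 5 denies the existence of a limit. It does not bound the size of the oscillation from below or assert that the tables are far from the optimal Q-function.

## REFERENCES

*Coarse Learning in Markov Decision Problems* (2026). arXiv:2612.17088.

Glynn, P. W. (1990). Likelihood ratio gradient estimation for stochastic systems. *Communications of the ACM*, 33(10), 75–84.

Hall, P. and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Kara, A. D., N. Saldi and S. Yüksel (2023). Q-learning for MDPs with general spaces: convergence and near optimality via quantization under weak continuity. *Journal of Machine Learning Research*, 24. arXiv:2111.06781.

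Melo, F. S., S. P. Meyn and M. I. Ribeiro (2008). An analysis of reinforcement learning with function approximation. *Proc. ICML*.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18, 698–712.

Perkins, T. J. and M. D. Pendrith (2002). On the existence of fixed points for Q-learning and Sarsa in partially observable domains. *Proc. ICML*, 490–497.

Shapley, L. S. (1964). Some topics in two-person games. In *Advances in Game Theory*. Princeton University Press.

Singh, S. P., T. Jaakkola and M. I. Jordan (1994). Learning without state-estimation in partially observable Markovian decision processes. *Proc. ICML*.

Source paper. IFAC paper on the convergence of the discretization procedure in Q-Learning; see its Theorem 5 and Section 5.

Zou, S., T. Xu and Y. Liang (2019). Finite-sample analysis for SARSA with linear function approximation. *Proc. NeurIPS*.
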